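# Stochastic Gradient Descent-Ascent Is Exactly Minimax Optimal under Expected Co-coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loizou et al. (2021) proved last-iterate convergence of stochastic gradient descent-ascent (SGDA) for quasi-strongly monotone variational inequalities under expected co-coercivity. We find the best possible guarantee under these assumptions. A scalar recursion gives the exact worst-case mean-square error of SGDA for every step-size sequence. With one explicit sequence, the last iterate attains the dimension-free minimax risk, with equality at every iteration. The comparison is with all randomized methods that evaluate each sample once, including methods that use Jacobians. We also determine the high-probability complexity up to universal constants. One unclipped SGDA trajectory attains it, and the condition number multiplies $\log(1/\epsilon)+\log(1/\delta)$, where earlier bounds have the product. The upper bounds extend to stochastic consensus optimization.

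## 1 Introduction

We study the unconstrained stochastic variational inequality
$$
\text{find } x^*\in\mathbb R^d \text{ such that } \xi(x^*)=0,\qquad \xi(x)=\mathbb E_{v\sim\mathcal D}[\xi_v(x)]. \tag{1}
$$
When $\xi$ stacks the players' gradients, (1) describes the stationary points of a smooth game, such as a min-max problem. The basic method is SGDA,
$$
x^{k+1}=x^k-\alpha_k\xi_{v^k}(x^k),\qquad v^k\sim\mathcal D \text{ independent}. \tag{2}
$$

Loizou et al. (2021) analyzed (2) under *quasi-strong monotonicity* and *expected co-coercivity*: for all $x$,
$$
\langle \xi(x),x-x^*\rangle\ge\mu\|x-x^*\|^2, \tag{QSM}
$$
$$
\mathbb E\|\xi_v(x)-\xi_v(x^*)\|^2\le \ell\,\langle \xi(x),x-x^*\rangle. \tag{EC}
$$
These conditions allow non-monotone operators and unbounded variance. Suppose that $\mathbb E\|\xi_v(x^*)\|^2\le\sigma^2$ and $\|x^0-x^*\|\le R$, and put $\kappa=\ell/\mu$. Their main theorem (their Thm. 4.1) states that a constant step-size $\alpha\le 1/(2\ell)$ gives
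$$
\mathbb E\|x^k-x^*\|^2\le(1-\alpha\mu)^kR^2+\frac{2\alpha\sigma^2}{\mu}. \tag{3}
$$
Their switching rule gives $8\sigma^2/(\mu^2k)+16\lceil\kappa\rceil^2R^2/(e^2k^2)$. The best later rate that we know under these assumptions is due to Beznosikov et al. (2023, Cor. 2.3 and Prop. 3.2). For a horizon $N$ fixed in advance, it reads
$$
\mathbb E\|x^N-x^*\|^2\le 64\kappa R^2e^{-N/(2\kappa)}+\frac{72\sigma^2}{\mu^2N}. \tag{4}
$$

These upper bounds leave open the true worst case of SGDA and its best step-sizes. They also leave open whether averaging, momentum, extrapolation or Jacobians can give a better guarantee.

**Main Contributions.**

- We compute the exact worst-case error of SGDA for every step-size sequence (Theorem 4.1). For constant steps, this improves both terms of (3) and gives the exact limiting neighborhood on the whole stable range $\alpha<2/\ell$.
- Our main result (Theorems 4.3 and 4.4) is that the minimax mean-square error after $k$ queries with fresh samples is exactly $r_k^2$, where
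$$
r_0=R,\qquad \frac1{r_{k+1}^2}=\frac1{r_k^2}+\frac{\mu^2}{(\sigma+\beta r_k)^2},\qquad \beta:=\sqrt{\mu(\ell-\mu)}. \tag{5}
$$
SGDA attains this value for all $k$ simultaneously.
- We determine the optimal complexity at confidence $1-\delta$, up to universal constants, for $\kappa\ge2$ (Theorem 4.7). Compared with earlier bounds, a product of two logarithms becomes their sum.
- We transfer the upper bounds to stochastic consensus optimization (Section 5).

## 2 Arbitrary Sampling and the Oracle Model

The distribution $\mathcal D$ is arbitrary. In particular, (1) includes the reformulation $\xi_v=\frac1n\sum_i v_i\xi_i$ of a finite sum with $\mathbb E v_i=1$ (Gower et al., 2019). The minibatch constants of Loizou et al. (2021, Prop. 3.5) can therefore be used in all our upper bounds.

**Definition 2.1 (Problem class).** Fix $0<\mu<\ell$, $\sigma\ge0$ and $R>0$. The class $\mathcal P$ consists of all problems (1), in any finite dimension and with a given point $x^0$, that satisfy (QSM), (EC), $\mathbb E\|\xi_v(x^*)\|^2\le\sigma^2$ and $\|x^0-x^*\|\le R$.

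The assumptions force $\ell\ge\mu$. We take the inequality strict to avoid degenerate formulas.

**Definition 2.2 (Methods).** An *$N$-query method* is a randomized algorithm that knows $x^0,\mu,\ell,\sigma,R$. For $t=0,\dots,N-1$, it selects a point $z^t$ using its past observations. A fresh sample $v\sim\mathcal D$ is drawn, and the method observes $\xi_v(z^t)$ and all derivatives of $\xi_v$ that exist at $z^t$. It then outputs a point $z^N$. A method *with reuse* may spend any query on a previously drawn sample.

Methods without reuse include minibatch SGDA, averaging, momentum, extragradient with independent samples, and stochastic consensus optimization. Same-sample extragradient needs reuse.

## 3 Expected Co-coercivity and Connection to Earlier Bounds

The proofs of (3) and (4) use the estimate $\mathbb E\|\xi_v(x)\|^2\le2\ell\langle\xi(x),x-x^*\rangle+2\sigma^2$. We replace it by a sharp one. For $\alpha,u\ge0$, define
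$$
\Phi_\alpha(u)=\max_{\mu\le m\le\ell}\Big\{(1-\alpha m)^2u+\alpha^2\big(\sigma+\sqrt{m(\ell-m)u}\,\big)^2\Big\}. \tag{6}
$$
The variable $m$ is the strength of the pull towards $x^*$. Under (EC), it also limits how much noise can be added to the noise at the solution.

**Lemma 3.1.** For every problem in $\mathcal P$ and every $x$,
$$
\mathbb E\|x-\alpha\xi_v(x)-x^*\|^2\le\Phi_\alpha(\|x-x^*\|^2).
$$
The function $\Phi_\alpha$ is nondecreasing and concave.

Concavity lets us iterate this bound in expectation. Closed forms come from the following affine majorants.

**Lemma 3.2.** If $c>1$ and $\alpha(\mu+c(\ell-\mu))\le2$, then
$$
\Phi_\alpha(u)\le\big[(1-\alpha\mu)^2+c\alpha^2\beta^2\big]u+\frac{c}{c-1}\alpha^2\sigma^2 .
$$

Throughout, for a target squared distance $\epsilon<R^2$, we write
$$
\Lambda=\log(R^2/\epsilon),\qquad V=\sigma^2/(\mu^2\epsilon).
$$

*Table 1: Number of queries needed to reach squared distance $\epsilon$ on $\mathcal P$.*

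| Guarantee | Result | Queries |
|---|---|---|
| Mean | Loizou et al. (2021), constant step | $\max\{2\kappa,4V\}(\Lambda+\log2)$ |
| Mean | Loizou et al. (2021), switching | $O(\kappa R/\sqrt\epsilon+V)$ |
| Mean | Beznosikov et al. (2023) | $O(\kappa\Lambda+\kappa\log(2\kappa)+V)$ |
| Mean | **Corollary 4.5** | exactly $\min\{k:r_k^2\le\epsilon\}$ |
| Probability $1-\delta$ | Median of independent runs | $O((\kappa+\kappa\Lambda+V)\log(1/\delta))$ |
| Probability $1-\delta$ | **Theorem 4.7** | $\Theta(\kappa\Lambda+(\kappa+V)\log(1/\delta))$ |

Two boundary cases of (5) have known counterparts. For $\sigma=0$, it gives $r_k^2=(1-1/\kappa)^kR^2$. This is the rate that Guille-Escuret et al. (2022) proved optimal for deterministic first-order methods under a restricted secant inequality and an upper error bound. In the limit $\ell=\mu$, problem (1) is mean estimation, and (5) gives Pinsker's (1980) minimax value for a high-dimensional ball. Between these cases, the noise level depends on the distance from each query to the unknown solution. The lower bound must control this feedback.

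## 4 Stochastic Gradient Descent-Ascent

### 4.1 The exact worst case

**Theorem 4.1 (Arbitrary step-sizes).** Let $\alpha_k\ge0$ be deterministic. Set $u_0=R^2$ and $u_{k+1}=\Phi_{\alpha_k}(u_k)$. For every $N$, the iterates (2) satisfy
$$
\sup_{\mathcal P}\ \mathbb E\|x^N-x^*\|^2=u_N .
$$
The supremum is the same over uniformly sampled finite sums of Lipschitz operators in $\mathcal P$.

**Corollary 4.2 (Constant step-size).** Let $\alpha_k=\alpha\in(0,2/\ell)$. Put $\omega=\sqrt{2\mu/\alpha-\mu^2}$, which exceeds $\beta$, and
$$
q=\alpha^2\omega(\omega-\beta)\in(0,1],\qquad \bar u=\frac{\sigma^2}{(\omega-\beta)^2}.
$$
Then
$$
\mathbb E\|x^k-x^*\|^2\le(1-q)^kR^2+\big(1-(1-q)^k\big)\bar u,
$$
and the worst-case error $u_k$ converges to $\bar u$. If $\alpha\le1/(2\ell)$, then $q\ge\alpha\mu$ and $\bar u\le2\alpha\sigma^2/\mu$. For a constant step $\alpha\ge2/\ell$, instead, $u_k\ge R^2+k\alpha^2\sigma^2$.

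The corollary contains (3). As $\alpha\to0$, the exact neighborhood is asymptotic to $\alpha\sigma^2/(2\mu)$. The stable range is twice the range $\alpha<1/\ell$ treated in the appendix of Loizou et al. (2021).

### 4.2 Optimal step-sizes and a matching lower bound

**Theorem 4.3 (Decreasing step-size).** Let $r_k$ be given by (5), and set
$$
\alpha_k=\frac{\mu r_k^2}{\mu^2r_k^2+(\sigma+\beta r_k)^2}. \tag{7}
$$
Then $\mathbb E\|x^k-x^*\|^2\le r_k^2$ for every $k$ and every problem in $\mathcal P$.

The rule (7) needs no horizon. It is close to $1/\ell$ while $\beta r_k\gg\sigma$. If $\sigma>0$, then $\alpha_k\sim1/(\mu k)$ and $r_k^2\sim\sigma^2/(\mu^2k)$ as $k\to\infty$.

For the lower bound with reuse, define $\tilde r_k$ by (5) with the denominator $(\sigma+\beta r_k)^2$ replaced by $\sigma^2+\beta^2\tilde r_k^2$.

**Theorem 4.4 (Lower bound).** Fix $N$ and $\eta\in(0,1)$. The following hold in every sufficiently large dimension.

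(a) For every $N$-query method, there is a problem in $\mathcal P$ on which
$$
\mathbb P\big(\|z^N-x^*\|^2\ge(1-\eta)r_N^2\big)\ge1-\eta .
$$

(b) For methods with reuse, the same holds with $\tilde r_N$ in place of $r_N$.

(c) If the method in (a) does not use derivatives, the problem can also be required to satisfy $\mathbb E\|\xi_v(x)-\xi_v(y)\|^2\le\ell\langle\xi(x)-\xi(y),x-y\rangle$ for all $x,y$.

In each case, the problem is a uniformly sampled finite sum of Lipschitz operators with mean $\xi(x)=\mu(x-x^*)$.

Theorems 4.3 and 4.4(a) together give
$$
\boxed{\ \inf_{N\text{-query methods}}\ \sup_{\mathcal P}\ \mathbb E\|z^N-x^*\|^2=r_N^2\ }
$$
and the last iterate of SGDA attains the infimum. By (c), the value for first-order methods stays the same if (QSM) and (EC) are imposed between all pairs of points.

**Corollary 4.5 (Complexity).** For $\epsilon<R^2$, the least number of queries without reuse that guarantees mean-square error $\epsilon$ on $\mathcal P$ is $N(\epsilon)=\min\{k:r_k^2\le\epsilon\}$. It satisfies $G\le N(\epsilon)\le\lceil G+\Lambda/2\rceil$, where
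$$
G=(\kappa-1)\Lambda+\frac{4\sigma\sqrt{\kappa-1}}{\mu}\Big(\frac1{\sqrt\epsilon}-\frac1R\Big)+\frac{\sigma^2}{\mu^2}\Big(\frac1\epsilon-\frac1{R^2}\Big). \tag{8}
$$
Let $\tilde G$ be the sum of the first and third terms. A method with reuse needs at least $\tilde G$ queries, and $G\le(1+2/\sqrt\Lambda)\,\tilde G$.

Thus reuse cannot reduce the first or third term of (8). The middle term is a vanishing fraction of $G$ as $\epsilon/R^2\to0$.

The rule (7) uses the ratio $\sigma/R$, whereas (4) uses only $\mu,\ell,N$. We also improve (4) with that same information.

**Corollary 4.6 (Unknown $\sigma$ and $R$).** For $N\ge1$ and $\lambda\in(0,1)$, there are step-sizes depending only on $\mu,\ell,N,\lambda$ such that
$$
\mathbb E\|x^N-x^*\|^2\le\max\Big\{R^2e^{-(1-\lambda)N/\kappa+4\sqrt{\lambda N/\kappa}},\ \frac{\sigma^2}{\lambda\mu^2N}\Big\}.
$$
For $\lambda=1/8$, this is at most $\max\{4R^2e^{-N/(2\kappa)},\,8\sigma^2/(\mu^2N)\}$.

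In particular, the factor $\kappa$ in front of the exponential in (4) is unnecessary.

### 4.3 Optimal dependence on the confidence level

A classical way to raise the confidence is to take a metric median of independent runs (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). This pays the transient cost $\kappa\Lambda$ once per run. The bounds for clipped SGDA also contain the product $\kappa\Lambda\log(1/\delta)$ (Gorbunov et al., 2022; Sadiev et al., 2023).

We apply the classical selection rule to a single trajectory. Its checkpoints are dependent, but the probability that a given set of them is inaccurate still decays geometrically in the size of the set.

**Algorithm 1 (SGDA with checkpoints).**

1. Run $N(\epsilon/144)$ steps of SGDA with (7). Call the result $y_0$.
2. Put $\alpha=\min\{1/(2\ell),\,\mu\epsilon/(288\sigma^2)\}$ and $s=\lceil\log_2(1/\delta)\rceil$. Continue with step-size $\alpha$, recording an iterate every $\lceil3/(\alpha\mu)\rceil$ steps, to obtain $y_1,\dots,y_{2s-1}$.
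3. Among these $2s-1$ points, output one that minimizes the radius of the smallest ball centered at it containing $s$ of them.

**Theorem 4.7 (High probability).** There are universal constants $C,c>0$ such that the following hold for $0<\epsilon\le R^2/4$ and $0<\delta\le1/4$.

(a) On every problem in $\mathcal P$, the output $y$ of Algorithm 1 satisfies $\|y-x^*\|^2\le\epsilon$ with probability at least $1-\delta$. The number of queries is at most
$$
\kappa\Lambda+C(\kappa+V)\log(1/\delta).
$$

(b) If $\kappa\ge2$, every $N$-query method with this guarantee, even with reuse, has
$$
N\ge c\,[\kappa\Lambda+(\kappa+V)\log(1/\delta)].
$$

**Remark 4.8 (Constraints).** The upper bounds also hold for the proximal iteration $x^{k+1}=\operatorname{prox}_{\alpha_kg}(x^k-\alpha_k\xi_{v^k}(x^k))$ studied by Beznosikov et al. (2023). Here $g$ is proper, closed and convex, $-\xi(x^*)\in\partial g(x^*)$, and the assumptions are imposed on $\xi_v-\xi(x^*)$. Indeed, $x^*=\operatorname{prox}_{\alpha_kg}(x^*-\alpha_k\xi(x^*))$ and the proximal map is nonexpansive, so the bound of Lemma 3.1 applies to each step.

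## 5 Stochastic Consensus Optimization

Let the sampled operators be differentiable, with Jacobians $\mathbf J_v$, and let $\mathcal H=\frac12\|\xi\|^2$. Following Mescheder et al. (2017) and Loizou et al. (2021), stochastic consensus optimization (SCO) draws independent samples $u^k,v^k$ and sets
$$
x^{k+1}=x^k-\alpha_k\xi_{v^k}(x^k)-\gamma_k\nabla\mathcal H_{u^k,v^k}(x^k),\qquad \nabla\mathcal H_{u,v}=\tfrac12(\mathbf J_u^\top\xi_v+\mathbf J_v^\top\xi_u).
$$
We use the assumptions of Loizou et al. (2021, Thm. 5.1), which allow $\mu=0$. In addition to (QSM) and (EC), the estimator $\nabla\mathcal H_{u,v}$ is unbiased, $\mathbb E\|\nabla\mathcal H_{u,v}(x^*)\|^2\le\sigma_{\mathcal H}^2$, and, for some $\mu_{\mathcal H},\mathcal L_{\mathcal H}>0$,
$$
\langle\nabla\mathcal H(x),x-x^*\rangle\ge\mathcal H(x)+\tfrac{\mu_{\mathcal H}}2\|x-x^*\|^2, \tag{9}
$$
$$
\mathbb E\|\nabla\mathcal H_{u,v}(x)-\nabla\mathcal H_{u,v}(x^*)\|^2\le2\mathcal L_{\mathcal H}\mathcal H(x). \tag{10}
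$$

**Theorem 5.1.** Fix $\tau>0$ and take $\gamma_k=\tau\alpha_k$. The upper bounds of Section 4 hold for SCO with $(\mu,\ell,\sigma)$ replaced by
$$
(\mu+\tau\mu_{\mathcal H},\quad \ell+2\tau\mathcal L_{\mathcal H},\quad \sigma+\tau\sigma_{\mathcal H}).
$$

Constant steps therefore give linear convergence to a neighborhood whenever $\alpha\ell+2\gamma\mathcal L_{\mathcal H}<2$. With $\tau=1$ and the rule (7), the leading error term is $(\sigma+\sigma_{\mathcal H})^2/((\mu+\mu_{\mathcal H})^2k)$. This is at most one eighth of the corresponding term in Loizou et al. (2021, Thm. 5.4). The complexity also depends logarithmically on $R$, where theirs depends linearly. We do not claim optimality under the extra assumptions (9) and (10).

## 6 Numerical Comparison

Table 2 evaluates the guarantees for $\mu=\sigma=1$ and $\ell=R=100$. The entries are computed from the formulas; they are not simulations.

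*Table 2: Number of iterations that certify $\mathbb E\|x^k-x^*\|^2\le\epsilon$.*

| Guarantee | $\epsilon=10^{-2}$ | $\epsilon=10^{-4}$ |
|---|---|---|
| Loizou et al. (2021), constant step | $5.8\times10^3$ | $7.6\times10^5$ |
| Loizou et al. (2021), switching | $1.5\times10^5$ | $1.5\times10^6$ |
| Beznosikov et al. (2023) | $7.2\times10^3$ | $7.2\times10^5$ |
| SGDA with (7): $\lceil G+\Lambda/2\rceil$ | 1873 | 15813 |
| Lower bound without reuse: $\lceil G\rceil$ | 1866 | 15804 |

## 7 Conclusion and Future Directions of Research

Under (QSM) and (EC), SGDA with the steps (7) has the smallest dimension-free mean-square guarantee of any method that evaluates each sample once. With checkpoint selection, it also has the optimal order of complexity in high probability.

Theorem 4.4 uses a large dimension and a large number of components. It does not exclude faster methods in a fixed dimension, or variance reduction on short finite sums. The exact risk in a fixed dimension is left open. So is the exact risk with reuse, which we place between $\tilde r_N^2$ and $r_N^2$.

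# Supplementary Material

Appendix A proves the lemmas of Section 3. Appendix B proves the results of Sections 4 and 5. Appendix C discusses further related work.

## A Proofs of Results on Expected Co-coercivity

### A.1 Proof of Lemma 3.1

Put $u=\|x-x^*\|^2$ and $a=\langle\xi(x),x-x^*\rangle$. The inequality is immediate when $u=0$, so let $u>0$. Cauchy–Schwarz, Jensen's inequality and (EC) give
$$
a^2/u\le\|\xi(x)\|^2\le\ell a.
$$
Together with (QSM), this shows that $\mu u\le a\le\ell u$.

The vector $\xi_v(x)-\xi_v(x^*)$ has mean $\xi(x)$, so its variance is at most $\ell a-\|\xi(x)\|^2$. The vector $\xi_v(x^*)$ has mean zero and variance at most $\sigma^2$. Applying Minkowski's inequality to the centered vectors gives
$$
\mathbb E\|\xi_v(x)\|^2\le\|\xi(x)\|^2+\Big(\sigma+\sqrt{\ell a-\|\xi(x)\|^2}\Big)^2\le\ell a+\sigma^2+2\sigma\sqrt{\ell a-a^2/u}.
$$
Hence $\mathbb E\|x-\alpha\xi_v(x)-x^*\|^2$ is at most
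$$
F(u,a):=u-2\alpha a+\alpha^2\Big(\ell a+\sigma^2+2\sigma\sqrt{\ell a-a^2/u}\Big).
$$
The expression maximized in (6) equals $F(u,mu)$. Taking $m=a/u$ proves the inequality.

Monotonicity and continuity of $\Phi_\alpha$ are clear from (6). The function $a^2/u$ is jointly convex for $u>0$. Thus $F$ is jointly concave on the convex set $\{u>0,\ \mu u\le a\le\ell u\}$, and its maximum over $a$ is concave in $u$. Continuity extends this to $u=0$. ∎

### A.2 Proof of Lemma 3.2

By Young's inequality, the expression maximized in (6) is at most $g(m)u+\frac c{c-1}\alpha^2\sigma^2$, where
$$
g(m)=(1-\alpha m)^2+c\alpha^2m(\ell-m).
$$
Since $c>1$, the function $g$ is concave, and
$$
g'(\mu)=\alpha\big[-2+\alpha\big(c(\ell-\mu)+(2-c)\mu\big)\big]\le0 .
$$
Its maximum on $[\mu,\ell]$ is therefore $g(\mu)$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 4.1

*Upper bound.* Lemma 3.1 and Jensen's inequality give
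$$
\mathbb E\|x^{k+1}-x^*\|^2\le\Phi_{\alpha_k}\big(\mathbb E\|x^k-x^*\|^2\big).
$$
Monotonicity and induction yield $\mathbb E\|x^k-x^*\|^2\le u_k$.

*Lower bound.* Zero steps change neither side, so assume that $N\ge1$ and all $\alpha_k>0$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Take $x^*=0$ and $x^0=Re_0$, and let $w$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. For a function $m:\mathbb R^{n+1}\to[\mu,\ell]$, define
$$
\xi_w(x)=m(x)x+\Big(\sigma+\sqrt{m(x)(\ell-m(x))}\,\|x\|\Big)w .
$$
Then $\xi(x)=m(x)x$, $\|\xi_w(0)\|=\sigma$ and $\mathbb E\|\xi_w(x)-\xi_w(0)\|^2=\ell m(x)\|x\|^2$. So the problem lies in $\mathcal P$.

For $m_0,\dots,m_{N-1}\in[\mu,\ell]$, define $\hat u_k$ like $u_k$, using $m=m_k$ at step $k$ instead of maximizing. The value $\hat u_N$ is continuous in the $m_k$ and equals $u_N$ at the successive maximizers. We can therefore choose $m_k\in(\mu,\ell)$ with $\alpha_km_k\ne1$ and with $\hat u_N$ arbitrarily close to $u_N$.

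Consider all paths
$$
x^{k+1}=(1-\alpha_km_k)x^k-\alpha_k\Big(\sigma+\sqrt{m_k(\ell-m_k)}\,\|x^k\|\Big)w^k
$$
in which $w^0,\dots,w^{N-1}$ lie on distinct axes. On such a path $w^k\perp x^k$, so $\|x^k\|^2=\hat u_k$. Moreover, $x^k$ has exactly $k+1$ nonzero coordinates. The finite sets $X_k$ of possible values of $x^k$ are thus pairwise disjoint.

Choose a smooth function $m$ with values in $[\min_k m_k,\max_k m_k]$ that equals $m_k$ on $X_k$ for $k<N$ and is constant outside a ball. Each $\xi_w$ is then Lipschitz. With probability at least $1-N^2/n$, the sampled axes are distinct and SGDA follows one of these paths. Hence $\mathbb E\|x^N\|^2\ge(1-N^2/n)\hat u_N$. Let $n\to\infty$, and then $\hat u_N\to u_N$. ∎

### B.2 Proof of Corollary 4.2

We have $\alpha^2\omega^2=1-(1-\alpha\mu)^2$, and $\omega>\beta$ because $\alpha<2/\ell$. Thus $0<q\le1$. The choice $c=\omega/\beta$ is admissible in Lemma 3.2, since
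$$
\mu+c(\ell-\mu)=\mu+\omega\beta/\mu\le\mu+\omega^2/\mu=2/\alpha .
$$
It gives $\Phi_\alpha(u)\le(1-q)u+q\bar u$. This proves the bound and shows that $\limsup u_k\le\bar u$.

Taking $m=\mu$ in (6) gives $\Phi_\alpha\ge\phi$, where $\phi(u)=(1-\alpha\mu)^2u+\alpha^2(\sigma+\beta\sqrt u)^2$. The function $\phi$ is continuous and increasing, and
$$
\phi(u)-u=\alpha^2\big[(\sigma+\beta\sqrt u)^2-\omega^2u\big]
$$
has the sign of $\bar u-u$. The iterates of $\phi$ therefore converge to $\bar u$, so $\liminf u_k\ge\bar u$.

Now let $\alpha\le1/(2\ell)$ and $U=\mu/(2\alpha)$. Then $\omega^2=4U-\mu^2$ and $\beta^2\le U-\mu^2$, so $(\sqrt U+\beta)^2\le\omega^2$. Hence $(\omega-\beta)^2\ge U$, which gives $\bar u\le2\alpha\sigma^2/\mu$. Also,
$$
2\omega(\omega-\beta)=(\omega-\beta)^2+\omega^2-\beta^2\ge4U,
$$
which gives $q\ge\alpha\mu$.

Finally, for $\alpha\ge2/\ell$, taking $m=\ell$ in (6) gives $\Phi_\alpha(u)\ge u+\alpha^2\sigma^2$. ∎

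### B.3 Proof of Theorem 4.3

By Theorem 4.1 and monotonicity, it suffices to show that $\Phi_{\alpha_k}(r_k^2)\le r_{k+1}^2$.

If $\sigma=0$, then $\alpha_k=1/\ell$ and both sides equal $(1-\mu/\ell)r_k^2$. If $\sigma>0$, take $c=1+\sigma/(\beta r_k)$. Then
$$
\mu+c(\ell-\mu)=\mu+\frac{\beta(\sigma+\beta r_k)}{\mu r_k}\le\mu+\frac{(\sigma+\beta r_k)^2}{\mu r_k^2}=\frac1{\alpha_k}.
$$
Lemma 3.2 therefore gives
$$
\Phi_{\alpha_k}(r_k^2)\le(1-\alpha_k\mu)^2r_k^2+\alpha_k^2(\sigma+\beta r_k)^2=\frac{r_k^2(\sigma+\beta r_k)^2}{\mu^2r_k^2+(\sigma+\beta r_k)^2}=r_{k+1}^2 .
$$
∎

### B.4 Proof of Theorem 4.4

We put a Gaussian prior on $x^*$, as in Pinsker's argument. If the noise levels were fixed in advance, the posterior would be Gaussian. With the levels $\sigma+\beta r_k$, (5) would be the Kalman variance recursion and (7) its gain. The actual levels depend on $x^*$. We handle this by a union bound over all possible sequences of levels, which concentration in high dimension makes affordable.

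Take $x^0=0$. Let $S(r)=(\sigma+\beta r)^2$ in cases (a) and (c), and $S(r)=\sigma^2+\beta^2r^2$ in case (b). For $\theta\in(0,1)$, define $R>\rho_0>\dots>\rho_N>0$ by
$$
\frac{\theta^6}{\rho_t^2}=\frac1{R^2}+\sum_{i<t}\frac{\mu^2}{S(\rho_i)}. \tag{11}
$$
As $\theta\to1$, the value $\rho_N$ tends to $r_N$, or to $\tilde r_N$ in case (b). Fix $\theta$ so that $\rho_N^2$ is at least $1-\eta$ times its limit. It suffices to force $\|z^N-x^*\|\ge\rho_N$ with probability at least $1-\eta$.

Steps 1–4 treat (a) and (b), Step 5 treats (c), and Step 6 completes all three cases.

**Step 1: a random problem.** Draw $x^*\sim\mathcal N(0,\theta^2R^2I/d)$. Independently, draw $T$ with $\log T$ uniform on $[0,\log(1/\theta)]$.

Fix $\zeta>0$ and a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,1]$ and $1$ on $[1+\zeta,\infty)$. With $\rho_{-1}=\infty$, put
$$
\psi_j(r)=h\Big(\frac r{T\rho_j}\Big)-h\Big(\frac r{T\rho_{j-1}}\Big),\qquad j=0,\dots,N.
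$$
These functions are nonnegative and sum to at most one. Also, $\psi_j(r)=0$ for $r\le\rho_j$. Hence $\sum_j\rho_j\psi_j(r)\le r$.

A sample is a tuple $v=(w,w_0,\dots,w_N)$ of $\mathcal N(0,\theta^2I/d)$ vectors. They are all equal in case (a) and independent in case (b). Define
$$
\xi_v(x)=\mu(x-x^*)+\sigma w+\beta\sum_{j=0}^N\rho_j\psi_j(\|x-x^*\|)\,w_j . \tag{12}
$$
Each $\xi_v$ is smooth and Lipschitz.

Consider any law of $v$ whose components have mean zero and expected squared norm at most one. Under it, $\xi(x)=\mu(x-x^*)$ and $\mathbb E\|\xi_v(x^*)\|^2\le\sigma^2$. By Minkowski's inequality,
$$
\mathbb E\|\xi_v(x)-\xi_v(x^*)\|^2\le(\mu^2+\beta^2)\|x-x^*\|^2=\ell\langle\xi(x),x-x^*\rangle .
$$
For any such law, the problem lies in $\mathcal P$ whenever $\|x^*\|\le R$.

**Step 2: fixing the levels.** Say that $z$ has *level* $j$ if
$$
(1+\zeta)T\rho_j<\|z-x^*\|<T\rho_{j-1}.
$$
Near such a point, (12) coincides with the affine map
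$$
x\mapsto\mu(x-x^*)+\sigma w+\beta\rho_jw_j . \tag{13}
$$
Call a time $t\in\{0,\dots,N\}$ *good* if $z^t$ has some level $j\le t$. If $t$ is not good, then $z=z^t$ satisfies
$$
\|z-x^*\|\le\rho_t/\theta\qquad\text{or}\qquad\|z-x^*\|\in\bigcup_{j\le t}\big[T\rho_j,(1+\zeta)T\rho_j\big]. \tag{14}
$$

Fix $t$ and a sequence $\mathbf j=(j_0,\dots,j_{t-1})$ with $0\le j_i\le i$. There are $t!$ such sequences. Define a simulated run that uses the same $x^*$, the same list of fresh samples and the same internal randomness as the true run. In the simulation, query $i$ is always answered from (13) with $j=j_i$. Let $z^t_{\mathbf j}$ be its point at time $t$.

If $t$ is the first time that is not good, the true run agrees up to time $t$ with one of these simulations. In that event, (14) holds for some $z^t_{\mathbf j}$.

**Step 3: the posterior in a simulation.** Condition on the internal randomness. The derivatives of (13) are known constants. Answer $i$ is thus equivalent to the linear Gaussian observation
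$$
\mu x^*-\sigma w-\beta\rho_{j_i}w_{j_i},
$$
where the vectors belong to the queried sample. The choice of that sample is a function of earlier answers, so it contributes no further factor to the likelihood. After $t$ answers, the posterior of $x^*$ is therefore Gaussian with covariance $WI/d$ for some scalar $W$. We claim that
$$
\frac{\theta^2}{W}\le\frac1{R^2}+\sum_{i<t}\frac{\mu^2}{S(\rho_{j_i})}. \tag{15}
$$

In case (a), the noises are independent with covariances $\theta^2S(\rho_{j_i})I/d$, and (15) is an equality.

In case (b), repeating a sample at the same level repeats an observation. A sample queried at a nonempty set $J$ of distinct levels contributes
$$
\mu^2g\Big(\sum_{j\in J}\rho_j^{-2}\Big),\qquad g(p)=\frac1{\sigma^2+\beta^2/p},
$$
to $\theta^2/W$. Indeed, the average of its observations with weights proportional to $\rho_j^{-2}$ is sufficient for $\mu x^*-\sigma w$. As an observation of $\mu x^*$, this average has noise covariance $\theta^2(\sigma^2+\beta^2/p)I/d$, where $p=\sum_{j\in J}\rho_j^{-2}$. Since $g(p)/p$ is nonincreasing, $g$ is subadditive. As $g(\rho_j^{-2})=1/S(\rho_j)$, (15) follows.

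Now $j_i\le i$ implies $S(\rho_{j_i})\ge S(\rho_i)$. Comparing (15) with (11) gives $W\ge\rho_t^2/\theta^4$.

**Step 4: the union bound.** Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean (Anderson, 1955). The point $z^t_{\mathbf j}$ is determined by the answers, so
$$
\mathbb P\big(\|z^t_{\mathbf j}-x^*\|\le\rho_t/\theta\big)\le\pi_d:=\mathbb P(\chi^2_d\le\theta^2d). \tag{16}
$$
The quantity $\pi_d$ decays exponentially in $d$.

The pair $(z^t_{\mathbf j},x^*)$ is independent of $T$. The second event in (14) therefore has probability at most $(N+1)\zeta/\log(1/\theta)$. Summing over $t$ and $\mathbf j$, the probability that some time is not good is at most
$$
(N+1)!\,\Big(\pi_d+\frac{(N+1)\zeta}{\log(1/\theta)}\Big).
$$
This is below $\eta/4$ for small $\zeta$ and large $d$, uniformly over methods. If all times are good, then $\|z^N-x^*\|>\rho_N$.

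**Step 5: case (c).** Keep the prior, take $v=w\sim\mathcal N(0,\theta^2I/d)$, and use
$$
\xi_w(x)=\mu(x-x^*)+s(x)w,\qquad s(x)=\sigma+\beta\min\{\|x-x^*\|,R\}.
$$
The function $s$ is $\beta$-Lipschitz. Hence the two-point inequality and the noise bound hold for any centered law of $w$ with $\mathbb E\|w\|^2\le1$.

Now call $t$ good if $\|z^t-x^*\|>\rho_t$. At a good time $i$, we have $s(z^i)\in[\sigma+\beta\rho_i,\sigma+\beta R]$. Round it up to the nearest value $\hat s_i$ in the grid $(\sigma+\beta\rho_i)(1+1/d)^l$, $l=0,1,\dots$. Only $O(d)$ values can occur, with a constant independent of $d$.

Whenever $s\le\hat s\le(1+1/d)s$, the density of $sw$ is pointwise at most $(1+1/d)^d\le e$ times the density of $\hat sw$. Fix $\hat s_0,\dots,\hat s_{t-1}$, and consider the event that all times before $t$ are good and have these rounded values. On this event, the joint density of $x^*$ and the first $t$ answers is at most $e^t$ times its density in a run with the fixed noise levels $\hat s_i$.

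Since $\hat s_i^2\ge S(\rho_i)$, Step 3 and (16) apply to that run. The probability that some time is not good is thus at most $\sum_{t\le N}O(d)^t\pi_d$. This is below $\eta/4$ for large $d$, uniformly over methods.

**Step 6: a fixed finite sum.** Take $d$ large enough that also $\mathbb P(\|x^*\|>R)\le\eta/4$. Draw independent Gaussian samples $v_1,\dots,v_n$, and let $\mathcal D$ be uniform on $\{\pm v_1,\dots,\pm v_n\}$.

This law is centered. By the law of large numbers, the expected squared norms of its components converge to $\theta^2<1$. For large $n$, they are all at most one with probability at least $1-\eta/4$.

Take also $n\ge4N^2/\eta$. With probability at least $1-\eta/4$, the first $N$ draws from $\mathcal D$ have distinct indices. Conditionally on such indices and their signs, the drawn samples are independent with the Gaussian law used above. The preceding analysis therefore applies, even if the indices and signs are revealed.

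Altogether, with probability at least $1-\eta$, the random finite sum satisfies all the required assumptions and $\|z^N-x^*\|\ge\rho_N$. By averaging, some fixed problem satisfying these assumptions has $\mathbb P(\|z^N-x^*\|\ge\rho_N)\ge1-\eta$. ∎

### B.5 Proof of Corollary 4.5

The first claim follows from Theorems 4.3 and 4.4(a). Put $p_k=r_k^{-2}$ and $f(p)=(\sigma+\beta p^{-1/2})^2/\mu^2$. Then
$$
p_{k+1}=p_k+\frac1{f(p_k)},\qquad G=\int_{1/R^2}^{1/\epsilon}f(p)\,dp .
$$
Since $f$ decreases, its integral over $[p_k,p_{k+1}]$ is at most one. Thus $p_N\ge1/\epsilon$ implies $N\ge G$.

The function $pf(p)$ is nondecreasing. With $y=p_kf(p_k)$, we have $p_{k+1}/p_k=1+1/y$, so
$$
\int_{p_k}^{p_{k+1}}\Big(f(p)+\frac1{2p}\Big)dp\ge\Big(y+\frac12\Big)\log\Big(1+\frac1y\Big)\ge1 .
$$
The last step uses $\log(1+t)\ge2t/(2+t)$ for $t\ge0$. Summing shows that $N\ge G+\Lambda/2$ implies $p_N\ge1/\epsilon$.

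Applying the first argument to $(\sigma^2+\beta^2/p)/\mu^2$ shows that
$$
\tilde r_N^2\le\epsilon\quad\Longrightarrow\quad N\ge\tilde G. \tag{17}
$$
Theorem 4.4(b) then gives the lower bound with reuse.

Finally, let $G_1,G_2,G_3$ be the three terms of (8). Since $(\epsilon^{-1/2}-R^{-1})^2\le\epsilon^{-1}-R^{-2}$, we have $G_2\le4\sqrt{G_1G_3/\Lambda}\le2\tilde G/\sqrt\Lambda$. ∎

### B.6 Proof of Corollary 4.6

Let $L=(1-\lambda)N/\kappa-4\sqrt{\lambda N/\kappa}$. If $L\le0$, zero steps suffice. Otherwise, use (7) with the trial values $\hat R^2=e^L$ and $\hat\sigma^2=\lambda\mu^2N$, and let $\hat r_k$ be the corresponding sequence (5). For these values and target accuracy $1$,
$$
G+\Lambda/2\le\kappa L+4\sqrt{\lambda\kappa N}+\lambda N=N .
$$
Hence $\hat r_N\le1$ by Corollary 4.5.

Put $b=\max\{R/\hat R,\sigma/\hat\sigma\}$. The problem belongs to the class with radius $b\hat R$ and noise level $b\hat\sigma$. This rescaling multiplies $\hat r_k$ by $b$ and leaves (7) unchanged. Theorem 4.3 gives $\mathbb E\|x^N-x^*\|^2\le b^2$, which is the stated bound.

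For $\lambda=1/8$, use $\sqrt{2t}\le3t/8+4/3$ with $t=N/\kappa$, and $e^{4/3}<4$. ∎

### B.7 Proof of Theorem 4.7

**(a)** Let $D_j=9\|y_j-x^*\|^2/\epsilon$, and let $\mathcal F_j$ be the history up to $y_j$. Theorem 4.3 gives $\mathbb ED_0\le1/16$. Applying (3) from the starting point $y_i$ gives, for every $j>i$,
$$
\mathbb E[D_j\mid\mathcal F_i]\le e^{-3}D_i+\frac{18\alpha\sigma^2}{\mu\epsilon}\le\frac{D_i+1}{16}. \tag{18}
$$
In particular, $\mathbb ED_j\le1/8$ for all $j$.

Fix $1\le j_1<\dots<j_s\le 2s-1$. Let $A_l$ be the event that $D_{j_1},\dots,D_{j_l}$ all exceed one. For $l\ge2$, we have $D_{j_{l-1}}+1\le2D_{j_{l-1}}$ on $A_{l-1}$. So (18) gives
$$
\mathbb E[D_{j_l}\mathbf 1_{A_l}]\le\mathbb E[D_{j_l}\mathbf 1_{A_{l-1}}]\le\tfrac18\,\mathbb E[D_{j_{l-1}}\mathbf 1_{A_{l-1}}].
$$
Therefore $\mathbb P(A_s)\le\mathbb E[D_{j_s}\mathbf 1_{A_s}]\le8^{-s}$. There are at most $4^s$ choices of indices. With probability at least $1-2^{-s}\ge1-\delta$, at least $s$ checkpoints are thus within $\sqrt\epsilon/3$ of $x^*$.

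On this event, the selected ball has radius at most $2\sqrt\epsilon/3$. It contains $s$ of the $2s-1$ checkpoints, so it contains an accurate one. Its center is therefore within $\sqrt\epsilon$ of $x^*$.

By Corollary 4.5, the first phase costs at most $\kappa\Lambda+O(\kappa+V)$ queries. Each of the $2s-1$ later blocks costs $O(\kappa+V)$ queries.

**(b)** By Theorem 4.4(b), the guarantee forces $\tilde r_N^2\le\epsilon$. Then (17) gives $N\ge(\kappa-1)\Lambda$.

Next take $d=1$, $x^0=0$ and $x^*=\pm2\sqrt\epsilon$. Let the sample be a Bernoulli variable $B$ with mean $p$. Consider the two families
$$
\xi_B(x)=\frac{\mu B}{p}(x-x^*),\quad p=\frac1\kappa,\qquad\text{and}\qquad \xi_B(x)=\mu x-\frac{\mu B}{p}x^*,\quad p=\frac4{4+V}.
$$
The second is needed only when $\sigma>0$. Both have mean $\mu(x-x^*)$ and satisfy (EC). Their variances at $x^*$ are $0$ and $\sigma^2$ respectively, so both lie in $\mathcal P$.

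With probability $(1-p)^N$, the first $N$ samples are all zero. The observations then do not depend on the sign of $x^*$, and no output is accurate for both signs. Hence
$$
\delta\ge\tfrac12(1-p)^N\ge\tfrac12e^{-Np/(1-p)}.
$$
The two families give $N\ge\max\{\kappa-1,V/4\}\log(1/(2\delta))$. Since $\kappa-1\ge\kappa/2$ and $\log(1/(2\delta))\ge\frac12\log(1/\delta)$, averaging the three lower bounds proves the claim. ∎

### B.8 Proof of Theorem 5.1

SCO with $\gamma_k=\tau\alpha_k$ is SGDA for the operator $\Xi_{u,v}=\xi_v+\tau\nabla\mathcal H_{u,v}$, whose mean vanishes at $x^*$. We check its three constants.

Condition (9) implies quadratic growth (Necoara et al., 2019). To see this, put $\varphi(t)=\mathcal H(x^*+t(x-x^*))$. Then (9) gives $(\varphi(t)/t)'\ge\frac{\mu_{\mathcal H}}2\|x-x^*\|^2$ for $t>0$. Integrating over $[t,1]$, using $\varphi\ge0$ and letting $t\to0$ yields $\mathcal H(x)\ge\frac{\mu_{\mathcal H}}2\|x-x^*\|^2$.

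Write $a=\langle\xi(x),x-x^*\rangle$ and $a_{\mathcal H}=\langle\nabla\mathcal H(x),x-x^*\rangle$. By (9) and quadratic growth, $a_{\mathcal H}\ge\mu_{\mathcal H}\|x-x^*\|^2$ and $a_{\mathcal H}\ge\mathcal H(x)$. The first inequality gives (QSM) with constant $\mu+\tau\mu_{\mathcal H}$.

The second inequality, together with (10), Minkowski's inequality and Cauchy–Schwarz, gives
$$
\mathbb E\|\Xi_{u,v}(x)-\Xi_{u,v}(x^*)\|^2\le\big(\sqrt{\ell a}+\tau\sqrt{2\mathcal L_{\mathcal H}a_{\mathcal H}}\big)^2\le(\ell+2\tau\mathcal L_{\mathcal H})(a+\tau a_{\mathcal H}).
$$
This is (EC). Finally, Minkowski's inequality gives $\mathbb E\|\Xi_{u,v}(x^*)\|^2\le(\sigma+\tau\sigma_{\mathcal H})^2$. ∎

## C More Related Work

**Sharp analyses of SGD.** For smooth convex minimization with bounded variance, Grimmer and Shen (2026) compute the exact worst case of SGD over a range of schedules and identify optimal ones. Condat and Richtárik (2026) treat the composite case, and Bai and Zhou (2026) optimize schedules under strong convexity. Nguyen et al. (2019) give lower bounds over diminishing step-sizes that are tight up to a constant. Cortild et al. (2025) analyze convex SGD with steps up to the stability threshold and a variance bound only at the solution. These results concern SGD and its schedules in convex minimization. Theorem 4.4 compares SGDA with all methods in Definition 2.2, and our upper bounds allow non-monotone operators.

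**Additional information on the noise.** Das et al. (2024) and Liu (2025) improve the confidence term for clipped SGD in convex minimization when the directional variances are much smaller than the total variance. Theorem 4.7 concerns the class $\mathcal P$, where only the total variance at the solution is specified.

**The case $\mu=0$.** Without quasi-strong monotonicity, the residual replaces the distance as the usual measure of error. Tamizholi et al. (2026) give last-iterate bounds in that regime, including for co-coercive games.
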